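\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\hB}{\widehat B}

\title{The Exact Rate of Order-based Multivariate Regression:\\ From Cube Root to Root-$n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multivariate regression with $n$ instances, $p$ predictors and $q$ responses, where each instance is observed through its own unknown monotone link. Kharratzadeh and Coates estimated the coefficient matrix by maximizing Kendall's correlation within instances, and proved that the squared error is $o_p(n^{-1/2})$ for fixed $p$ and $q$. We determine the risk of their estimator in all three parameters. When the columns of the coefficient matrix are well spread, it has order
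\[
\frac pn+\Big(\frac{p}{nq}\Big)^{2/3},
\]
with no logarithmic factor. Thus the cube-root behavior of maximum score estimators disappears once $q$ reaches $\sqrt{n/p}$. From there on, the orderings alone give the optimal rate of the fully observed Gaussian linear model. The upper bound allows ties and needs no smoothness of the links. We prove a matching lower bound for every maximizer at every well-spread matrix, for strictly increasing links and noise with a bounded density. We also show that the rate is minimax over the class of models covered by the upper bound.
\end{abstract}

\section{Problem Setup}
Let $x_1,\dots,x_n\in\mathbb R^p$ be predictors, collected in the matrix $X$. Let $B^*$ be a $p\times q$ matrix with columns $b_1^*,\dots,b_q^*$, where $p\ge2$ and $q\ge3$. Kharratzadeh and Coates \cite{KC} introduced the model
\begin{equation}\label{model}
y_{ij}=U_i(x_i^Tb_j^*+\epsilon_{ij}),\qquad i\le n,\quad j\le q,
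\end{equation}
with unknown nondecreasing links $U_i$ and i.i.d.\ noise independent of $X$. Our upper bound also covers
\begin{equation}\label{model2}
y_{ij}=U_i\big(V_i(x_i^Tb_j^*)+\epsilon_{ij}\big),
\end{equation}
where the increasing functions $V_i$ are unknown as well. Both $U_i$ and $V_i$ may depend on $x_i$. The estimator of \cite{KC} maximizes
\begin{equation}\label{score}
S_n(B)=\frac1N\sum_{i=1}^n\sum_{j,k=1}^q\one(y_{ij}>y_{ik})\,\one(x_i^Tb_j>x_i^Tb_k),\qquad N=n\binom q2 .
\end{equation}

A common shift of the columns and a positive rescaling leave $S_n$ unchanged. For a matrix $A$ with mean column $\bar a$, put $\sigma(A)^2=q^{-1}\sum_j\|a_j-\bar a\|^2$, and let $\Pi A$ have columns $(a_j-\bar a)/\sigma(A)$. For $L\le\infty$, define
\[
\cB_L=\Big\{B:\ \sum_jb_j=0,\ \|B\|_F^2=q,\ \max_j\|b_j\|\le L\Big\},\qquad d(B,B')=\frac{\|B-B'\|_F}{\sqrt q}.
\]
We take $B^*\in\cB_\infty$, so $d(\hB,B^*)$ is the relative Frobenius error. For fixed $q$ it is equivalent to the error used in \cite{KC}, where the last column is set to zero. Centering is more convenient when $q$ grows.

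\section{Motivating Examples and Related Work}
\subsection{Orderings of many items}
In ratings data, each subject may score a long list of items on a private scale. In the bicycle-sharing application of \cite{KC}, there are more responses than training instances. An instance then supplies about $q^2/2$ dependent comparisons, while there are about $pq$ unknowns. A theory with fixed $q$ cannot say how these two effects balance.

\subsection{Maximum score estimation}
The criterion \eqref{score} is a sum of maximum score criteria \cite{Man75}. Comparisons within an instance were used to remove individual effects by Manski \cite{Man87} and Abrevaya \cite{Abr}. In fixed dimension, maximum score estimators converge at rate $n^{-1/3}$ \cite{KP}. The closest work on rankings is by Yan and Yoo \cite{YY}. For a fixed number of alternatives, they obtain the rate $n^{-1/3}$. By smoothing as in \cite{Hor}, they improve it to $n^{-s/(2s+1)}$ under smoothness of order $s$. We therefore do not claim the exponent $1/3$ for fixed $p$ and $q$ as new.

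For growing $p$, Mukherjee, Banerjee and Ritov \cite{MBR} bound the error of the binary maximum score estimator by $(p\log(n/p)/n)^{1/3}$. They show that $(p/n)^{1/3}$ is minimax and is attained by a grid estimator. They also treat multinomial choice with a single coefficient vector. Faster rates have been obtained under additional conditions by changing the estimator, through subsample averaging \cite{SLS} or surrogate losses \cite{LLSW}. Here the estimator is unchanged, and the gain comes from $q$.

\subsection{Maximum rank correlation estimation}
Han's estimator \cite{Han} compares different instances. Sherman \cite{She} showed that its $U$-statistic structure smooths the criterion and gives the rate $n^{-1/2}$. Fan, Han, Li and Zhou \cite{FHLZ} obtained $\sqrt{p/n}$ in growing dimension. These results need a link common to all instances. They can be applied to the comparisons $\one(y_{ij}>y_{ik})$ in \eqref{model} when every $U_i$ is strictly increasing. They do not cover instance-specific ties or model \eqref{model2}. We show that an effect like Sherman's occurs within instances, and we find how many responses it takes.

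\subsection{Recovering points from directions}
Comparisons of responses $j$ and $k$ reveal the direction of $b_j^*-b_k^*$. Recovering points from such directions is the subject of parallel rigidity; see \cite{OS,HLV}. Lemma~\ref{rigid} is a quantitative rigidity inequality for the complete graph. The triangulation in Theorem~\ref{free} is a standard device in that field.

\section{Summary of Results}
For $1\le m\le q$, put
\[
r=\sqrt{p/n},\qquad \rho_m=\sqrt{\frac pn}+\Big(\frac p{nm}\Big)^{1/3}.
\]
Section~\ref{sec:id} states our conditions, in which $m$ is the effective number of distinct responses. One can take $m=q$ for typical random matrices when $p\ge6$. In Section~\ref{sec:rate}, we prove $E\,d(\hB,B^*)^2\le C\rho_m^2$ for maximizers over $\cB_L$, for all $n$, $p$ and $q$ (Theorem~\ref{upper}). The bound $L$ can be dropped when $n\ge C(p+\log q)$ (Theorem~\ref{free}). In Section~\ref{sec:low}, we show for $m=q$ that this is the exact order of the estimator's risk (Theorem~\ref{exact}) and of the minimax risk (Theorem~\ref{minimax}). The Appendix proves the maximal inequality behind these results.

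The rate theorem of \cite{KC} assumes quadratic curvature of the population criterion, which we prove instead. Our condition on the predictors, however, is quantitative and is not implied by theirs. All our results are statistical: we do not show that $S_n$ can be maximized in polynomial time.

\section{Conditions and Identifiability}\label{sec:id}
Write $u_{jk}=b_j^*-b_k^*$, $\Sigma=B^*B^{*T}/q$, $\mu_{ij}=x_i^Tb_j^*$ and $\pi_{ijk}=P(y_{ij}>y_{ik}\mid X)$. The symbol $\Av$ denotes the average over the indicated indices in $\{1,\dots,q\}$. A term attached to a pair $(j,k)$ counts as zero when $j=k$. Let
\[
G_j(x,t)=\Av_k\one(|x^Tu_{jk}|\le t)
\]
be the fraction of other responses whose score is within $t$ of the $j$th. For a constant $K\ge2$, we use the following conditions.
\begin{itemize}
\item[\bf(C1)] Given $X$, the $y_{ij}$ are independent.
\item[\bf(C2)] If $\mu_{ij}>\mu_{ik}$, then $\pi_{ijk}-\pi_{ikj}\ge K^{-1}(\mu_{ij}-\mu_{ik})\,\one(|\mu_{ij}|,|\mu_{ik}|\le1/K)$.
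\item[\bf(C3)] The $x_i$ are i.i.d.\ copies of $x$. The projection of $x$ on any subspace of dimension at most three has a density $f$ with $K^{-1}\one(\|z\|\le1/K)\le f(z)\le Ke^{-\|z\|^2/K}$.
\item[\bf(C4)] $B^*\in\cB_K$, $\lambda_{\max}(\Sigma)\le1-1/K$, and $\Av_k\|u_{jk}\|^{-1}\le K$ for every $j$.
\item[\bf(C5)] $E\,G_j(x,t)^4\le Kt(t+1/m)^3$ for every $j$ and every $t>0$.
\end{itemize}
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$ and $L$. A quantity is called small if it is below such a constant.

Condition (C3) holds for centered Gaussian predictors whose covariance eigenvalues are bounded above and below. Condition (C4) quantifies the requirements in \cite{KC} that $B^*$ have rank at least two and distinct columns. Together, (C3) and (C4) give $E\,G_j(x,t)\le Ct$. So (C5) always holds with $m=1$, after enlarging $K$.

Condition (C2) holds in model \eqref{model} in the following two cases. Put $t=\mu_{ij}-\mu_{ik}>0$, and let $\epsilon,\epsilon'$ be independent noise variables.

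\emph{Strictly increasing links and arbitrary noise.} Choose $a$ with $P(|\epsilon|\le a)\ge1/2$, and cover $[-a,a]$ by disjoint half-open intervals of length $t$. By Cauchy--Schwarz,
$\pi_{ijk}-\pi_{ikj}\ge P(|\epsilon-\epsilon'|<t)\ge t/(8a+4t)$.
The same argument covers \eqref{model2} if the slopes of the $V_i$ are bounded below.

\emph{Links with ties.} Suppose $U_i(-a)<U_i(a)$ for all $i$, and the noise density is at least $\kappa$ on $[-a-1,a+1]$. With $z=\mu_{ik}+\epsilon$ and $z'=\mu_{ik}+\epsilon'$, symmetry gives
\[
\pi_{ijk}-\pi_{ikj}=E\big[\sgn(U_i(z+t)-U_i(z'))-\sgn(U_i(z)-U_i(z'))\mid X\big].
\]
The integrand is nonnegative. If $|z'|\le a$, the level set of $U_i$ containing $z'$ has an endpoint $e\in[-a,a]$, and the integrand is at least one for $e-t<z<e$. This gives the lower bound $2a\kappa^2t$ when $|\mu_{ij}|,|\mu_{ik}|\le1$. In particular, binary and ordinal responses with instance-specific thresholds are covered.

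\subsection{Curvature of the criterion}
We first show that pairwise directions determine a matrix stably. We then control the empirical distribution of the predictors, and combine the two facts. We use the exterior product, for which
$\langle u\wedge v,u'\wedge v'\rangle=(u^Tu')(v^Tv')-(u^Tv')(v^Tu')$.
The angle between two vectors is taken to be $\pi$ if one of them is zero.

\begin{lemma}[Rigidity]\label{rigid}
Let $A,B\in\cB_L$ with $\lambda_{\max}(AA^T/q)\le1-\kappa$. Put $d=d(A,B)$, and let $\theta_{jk}$ be the angle between $a_j-a_k$ and $b_j-b_k$. Then
\begin{align}
\Av_{jk}\|(a_j-a_k)\wedge(b_j-b_k)\|^2&\ge2\kappa d^2(1-d^2/4),\label{rig1}\\
\Av_{jk}\|a_j-a_k\|\,\theta_{jk}^2&\ge c\kappa d^2.\label{rig2}
\end{align}
\end{lemma}
\begin{proof}
Let $\alpha=\Av_ja_j^Tb_j=1-d^2/2$ and $e_j=b_j-\alpha a_j$. Let $(a,e)$ and $(a',e')$ be the values of $(a_j,e_j)$ at two independent uniform indices. Then $Ea=Ee=0$, $Ea^Te=0$ and $E\|e\|^2=1-\alpha^2$. The wedge in \eqref{rig1} equals
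\[
(a\wedge e+a'\wedge e')-(a\wedge e'+a'\wedge e).
\]
The second bracket has mean zero given either index, so it is orthogonal to the first in $L_2$. Its mean square is
\[
2E\|a\wedge e'\|^2+2\|Eae^T\|_F^2-2(Ea^Te)^2\ge2\kappa(1-\alpha^2).
\]
This proves \eqref{rig1}. If $d^2\le3$, then \eqref{rig2} follows because the squared wedge is at most $8L^3\|a_j-a_k\|\theta_{jk}^2$. If $d^2>3$, then
\[
1<-2\alpha=-\Av_{jk}(a_j-a_k)^T(b_j-b_k)\le2L\Av_{jk}\|a_j-a_k\|\theta_{jk}^2,
\]
which suffices since $d\le2$.
\end{proof}

Let $P_n$ be the empirical law of the $x_i$. Let $\cA$ be the class of Boolean combinations of at most eight half-spaces in $\mathbb R^p$. For a class of sets with shatter coefficient $\mathbb S$, the Vapnik--Chervonenkis relative deviation inequalities \cite[Theorem~5.1]{BBL} imply that
\begin{equation}\label{vc}
\tfrac12P(A)-\beta\le P_n(A)\le2P(A)+\beta\quad\text{for all $A$ in the class,}
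\end{equation}
with probability at least $1-8\,\mathbb S(2n)e^{-n\beta/4}$. From now on, $\Lambda=r^{-1/20}$.

\begin{lemma}[Sampling]\label{sample}
Assume (C3) and let $r$ be small. On an event $\Omega$ determined by $X$, of probability at least $1-r^4$, \eqref{vc} holds for $\cA$ with $\beta=\Lambda r^2$, and
\begin{equation}\label{tail}
P_n(|x^Tv|>\Lambda^3\|v\|)\le r^2/\Lambda^3\quad\text{for all }v\in\mathbb R^p.
\end{equation}
\end{lemma}
\begin{proof}
Sauer's lemma gives $\log\mathbb S(2n)\le Cp\log(1/r)$, while $n\beta=\Lambda p$. So \eqref{vc} fails with probability at most $r^4/2$.

Put $T=\Lambda^3$ and $s=\lceil p/T\rceil$. If \eqref{tail} fails, some $s$ rows of $X$ form a matrix of operator norm greater than $T\sqrt s$. Then $\sum(x_i^Tv)^2>sT^2/4$ over these rows, for some $v$ in a fixed $1/2$-net of the sphere with at most $5^p$ points. For unit $v$ we have $Ee^{(x^Tv)^2/(2K)}\le C$. Hence the failure probability is at most
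\[
(en/s)^s5^pC^se^{-sT^2/(8K)}\le\big(CTr^{-2}5^Te^{-T^2/(8K)}\big)^s\le r^4/2.\qedhere
\]
\end{proof}

For a pair $j\ne k$, let
\[
s_{jk}(v)=\frac1n\sum_i\Big[\one\big((y_{ij}-y_{ik})x_i^Tv>0\big)-\one\big((y_{ij}-y_{ik})x_i^Tu_{jk}>0\big)\Big].
\]
Then $S_n(B)-S_n(B^*)=\frac q{q-1}\Av_{jk}s_{jk}(b_j-b_k)$. For nonrandom $v$ and $B$, define
\begin{gather*}
M_{jk}(v)=-E[s_{jk}(v)\mid X],\qquad M(B)=E[S_n(B^*)-S_n(B)\mid X],\\
Z(B)=S_n(B)-S_n(B^*)+M(B).
\end{gather*}
If $u\ne0$ and $v$ make an angle $\theta$, integrating (C3) over a planar sector gives
\begin{equation}\label{sector}
c\theta\le P(\sgn x^Tu\ne\sgn x^Tv)\le C\theta.
\end{equation}

\begin{lemma}[Identifiability]\label{drift}
Assume (C2)--(C4). Then $M\ge0$. If \eqref{vc} holds for $\cA$, and $\theta$ is the angle between $v$ and $u_{jk}$, then
\begin{equation}\label{pair}
c\|u_{jk}\|\theta^2-C\beta^2\le M_{jk}(v)\le C\theta+\beta .
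\end{equation}
In particular, on $\Omega$ we have $M(B)\ge c\,d(B,B^*)^2-Cr^2$ for all $B\in\cB_L$, where $K\le L<\infty$.
\end{lemma}
\begin{proof}
Almost surely, no $x_i^Tu_{jk}$ vanishes. The $i$th summand of $M_{jk}(v)$ is zero if $x_i^Tv$ and $x_i^Tu_{jk}$ have the same sign. Otherwise, by (C2), it lies between $|\pi_{ijk}-\pi_{ikj}|$ and $1$. With \eqref{sector}, this gives nonnegativity and the upper bound.

For the lower bound, consider the set
\[
W=\{x:\ x^Tv\le0,\ x^Tu_{jk}\ge c\theta\|u_{jk}\|,\ |x^Tb_j^*|\le1/K,\ |x^Tb_k^*|\le1/K\}\in\cA.
\]
Project on a subspace of dimension two or three containing $v,b_j^*,b_k^*$. In a plane of this subspace containing $v$ and $u_{jk}$, the set $\{x^Tv\le0<x^Tu_{jk}\}$ is a sector of opening $\theta$ with one edge orthogonal to $u_{jk}$. Take the points whose angle from that edge is in $[\theta/4,\theta/2]$, whose planar radius is in $[K^{-2}/4,K^{-2}/2]$, and whose third coordinate, if any, is at most $K^{-2}/2$ in size. They lie in $W$, so $P(W)\ge c\theta$. Now (C2) gives
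$M_{jk}(v)\ge c\theta\|u_{jk}\|(c\theta-\beta)$, which implies \eqref{pair}. The last claim follows from \eqref{rig2}.
\end{proof}

\subsection{Typical matrices are well spread}
For any $B^*\in\cB_\infty$,
\begin{equation}\label{tri}
\Av_{jkl}\|u_{jk}\wedge u_{jl}\|^2=3(1-\tr\Sigma^2).
\end{equation}
Indeed, $u_{jk}\wedge u_{jl}=b_j^*\wedge b_k^*+b_k^*\wedge b_l^*+b_l^*\wedge b_j^*$, and the cross terms average to zero. Let $\nu$ be the law $N(0,I_p/p)$ conditioned on the norm being at most $2$. By Markov's inequality, its density is at most $4/3$ times the Gaussian density.

\begin{lemma}\label{generic}
Let $p\ge6$, and suppose the projections of $x$ of dimension at most four have densities bounded by $K_0$. Let $A$ have i.i.d.\ columns with law $\nu$. For each $\gamma>0$ there is $K=K(\gamma,K_0)$ such that, with probability at least $1-\gamma$, we have $\sigma(A)\ge1/K$ and $B^*=\Pi A$ satisfies (C4) and (C5) with $m=q$.
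\end{lemma}
\begin{proof}
For $1\le s\le4$, let
\[
I_{js}=q^{-s}\sum\operatorname{vol}(a_{k_1}-a_j,\dots,a_{k_s}-a_j)^{-1},
\]
where the sum is over distinct $k_1,\dots,k_s\ne j$ and vol is the volume of the parallelepiped. The volume is a product of distances, each from a new column to an affine subspace of dimension at most three. For a $N(0,I_p/p)$ column, the inverse square of such a distance has mean at most $p/(p-5)\le6$, because a noncentral chi-square dominates the central one. Under $\nu$, the mean is at most $8$.

Given $a_j$, each summand therefore has second moment at most $8^4$, and summands with disjoint indices are independent. So $I_{js}$ has conditional mean at most $64$ and conditional variance at most $16\cdot8^4/q$. By Chebyshev's inequality and a union bound, $\max_{j,s}I_{js}\le C$ with probability at least $1-\gamma$. In this proof, constants depend on $\gamma$ and $K_0$.

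Work on this event. Always $\sigma(A)\le2$. The bound on $I_{j1}$ and Jensen's inequality give $\sigma(A)\ge c$. The first and last parts of (C4) follow. Likewise, the bound on $I_{j2}$ and \eqref{tri} give $\lambda_{\max}(\Sigma)^2\le\tr\Sigma^2\le1-c$. Finally, expand $G_j^4$ and group the terms by their number $s$ of distinct indices. The density bound gives
$E\,G_j(x,t)^4\le C\sum_{s=1}^4q^{s-4}t^sI_{js}\le Ct(t+1/q)^3$.
\end{proof}

\section{Rate of Convergence}\label{sec:rate}
Moving the columns by $\delta$ changes the order of a given response relative to about $q\delta$ others. When $q\delta<1$, such a change is rare, which produces cube-root behavior. When $q\delta>1$, the changes add up to a nearly linear displacement of the rank. The next lemma covers both regimes. Put $\rho=\rho_m$ and $\psi(s)=s^{3/2}+s^{1/4}$.

\begin{lemma}[Fluctuation]\label{fluct}
Assume (C1) and (C3)--(C5), and let $r$ be small. Every random $\hB\in\cB_\infty$ satisfies
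\[
E|Z(\hB)|\le C\rho^2\psi(D/\rho),\qquad\text{where }D^2=E\,d(\hB,B^*)^2+r^2/\Lambda^2 .
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{upper}
Assume (C1)--(C5) and let $K\le L<\infty$. For all $n$, $p$ and $q$, every estimator $\hB\in\cB_L$ satisfies
\[
E\,d(\hB,B^*)^2\le C\Big\{\frac pn+\Big(\frac p{nm}\Big)^{2/3}+E\big[S_n(B^*)-S_n(\hB)\big]_+\Big\}.
\]
The last term is zero if $\hB$ maximizes $S_n$ over $\cB_L$.
\end{theorem}
\begin{proof}
Since $d\le2$, we may assume that $r$ is small. Call the last term $\Delta$. We have $M(\hB)=Z(\hB)+S_n(B^*)-S_n(\hB)$. Taking expectations and using Lemmas~\ref{sample}, \ref{drift} and~\ref{fluct}, we get
\[
D^2\le C\{r^2+\rho^2\psi(D/\rho)+\Delta\}.
\]
Since $C\psi(s)\le s^2/2+C'$ for all $s\ge0$, it follows that $D^2\le C(\rho^2+\Delta)$.
\end{proof}

\subsection{Removing the bound on the columns}
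Sending one column to infinity changes only a fraction $2/q$ of the pairwise directions. So \eqref{rig2} cannot hold uniformly on $\cB_\infty$. We rule out such matrices by using the optimality of each column separately.

\begin{theorem}\label{free}
Assume (C1)--(C4). There are $L_0,C,c$, depending only on $K$, with the following property. If $n\ge C(p+\log q)$, then with probability at least $1-e^{-cn}$ every maximizer of $S_n$ over $\cB_\infty$ lies in $\cB_{L_0}$.
\end{theorem}
\begin{proof}
Fix a small $\eta>0$. Given $X$, the variable $s_{jk}(v)$ depends on $v$ through one of at most $(en/p)^{2p}$ sign patterns. Apply Hoeffding's inequality with a union bound over patterns and pairs, and use \eqref{vc} and \eqref{pair} with $\beta=\eta$. If $n\ge C_\eta(p+\log q)$, then with probability at least $1-e^{-c_\eta n}$,
\begin{equation}\label{both}
-C(\theta+\eta)\le s_{jk}(v)\le-c\|u_{jk}\|\theta^2+C\eta\quad\text{for all }j\ne k\text{ and }v,
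\end{equation}
where $\theta$ is the angle between $v$ and $u_{jk}$. We work on this event. The constants below do not depend on $\eta$.

Let $B$ be a maximizer, and let $\theta_{jk}$ be the angle between $b_j-b_k$ and $u_{jk}$. From $S_n(B)\ge S_n(B^*)$ we get $\Av_{jk}\|u_{jk}\|\theta_{jk}^2\le C\eta$. By Cauchy--Schwarz and (C4), $\Av_{jk}\theta_{jk}\le C\sqrt\eta$. The average in \eqref{tri} is at least $3/K$ and its terms are bounded. So a fraction at least $c$ of the triples have squared wedge at least $1/K$. By Markov's inequality, one of them, say $(1,2,3)$, also satisfies
\[
\theta_{12}+\theta_{13}+\theta_{23}+\Av_l(\theta_{l1}+\theta_{l2}+\theta_{l3})\le C\sqrt\eta .
\]
Shift and rescale $B$ so that $b_1=b_1^*$ and $\|b_2-b_1\|=\|u_{21}\|$. Put $z_l=b_l-b_l^*$. Then $z_1=0$ and $\|z_2\|\le C\sqrt\eta$.

\emph{Most columns are accurate.} Since $b_l-b_a=u_{la}+z_l-z_a$, whenever $\|z_a\|\le1$ we have
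\begin{equation}\label{line}
\|z_l\wedge u_{la}\|\le C(1+\|z_l\|)\|u_{la}\|\theta_{la}+C\|z_a\|.
\end{equation}
The sine of the angle between lines is a metric, so
$\|z\|\,\|u\wedge v\|\le\|v\|\,\|z\wedge u\|+\|u\|\,\|z\wedge v\|$.
It follows that, if $\|u_{la}\wedge u_{lb}\|\ge1/(3\sqrt K)$, then
\[
\min(1,\|z_l\|)\le C(\theta_{la}+\theta_{lb}+\|z_a\|+\|z_b\|).
\]
Taking $(l,a,b)=(3,1,2)$ gives $\|z_3\|\le C\sqrt\eta$. For any other $l$, some pair $a,b\in\{1,2,3\}$ meets the requirement, because
$u_{l1}\wedge u_{l2}+u_{l2}\wedge u_{l3}+u_{l3}\wedge u_{l1}=u_{12}\wedge u_{13}$. Hence
\begin{equation}\label{most}
\Av_l\min(1,\|z_l\|)\le C\sqrt\eta .
\end{equation}

\emph{All columns are bounded.} Fix $j$ and replace $b_j$ by $b_j^*$. The angle for the pair $(j,k)$ becomes at most
\[
\pi\min(1,\|z_k\|/\|u_{jk}\|)\le C\big(\min(1,\|z_k\|)/\|u_{jk}\|\big)^{1/2}.
\]
Its average over $k$ is at most $C\eta^{1/4}$, by \eqref{most} and (C4). The replacement cannot increase $S_n$, so \eqref{both} yields $\Av_k\|u_{jk}\|\theta_{jk}^2\le C\eta^{1/4}$. Suppose $\|z_j\|\ge1$, and put $e=z_j/\|z_j\|$. Use \eqref{line} for those $k$ with $\|z_k\|\le1$, and \eqref{most} for the others. This gives
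\[
1/K\le1-e^T\Sigma e\le\Av_k\|e\wedge u_{jk}\|^2\le C\eta^{1/4}+C/\|z_j\|^2 .
\]
For small $\eta$, we conclude that $\max_j\|z_j\|\le C$. Then \eqref{most} gives $\Av_l\|z_l\|^2\le1/4$. Thus $\sigma(B)\ge1/2$, and the columns of $\Pi B$ are bounded by a constant.
\end{proof}

\section{Lower Bounds}\label{sec:low}
Both lower bounds use the following small-ball estimate.

\begin{lemma}\label{ball}
Let $A=A_0+\tau\Gamma$, where $A_0$ is fixed and $\Gamma$ has i.i.d.\ $N(0,1/p)$ entries. For every matrix $B$ and every $s>0$,
\[
P\big(\sigma(A)\le2,\ d(\Pi A,B)\le s\big)\le(6s/\tau)^{pq/2}.
\]
\end{lemma}
\begin{proof}
Assume $6s\le\tau$. On the event, $A$ is within Frobenius distance $2s\sqrt q$ of the subspace spanned by $B$ and the matrices with equal columns. Its codimension $k$ is at least $pq-p-1\ge pq/2$. The projection of $A$ on the orthogonal complement has density at most $(p/(2\pi\tau^2))^{k/2}$. A ball of radius $2s\sqrt q$ there has volume at most $(8\pi es^2q/k)^{k/2}$. The product is at most $(6s/\tau)^k$.
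\end{proof}

\subsection{The risk of the estimator}
We show that some matrix improves on $S_n(B^*)$ by more than any matrix very close to $B^*$ can. This way of locating a maximizer is familiar from least squares \cite{Cha}. We need two published facts.

First, the number of pairs ordered differently by two permutations is at most their $\ell_1$ distance \cite{DG}. Second, let $\zeta$ be a vector of independent symmetric signs, let $T$ be a finite set of vectors, and put $b=E\max_{t\in T}|\langle\zeta,t\rangle|$. There is an absolute constant $C_0$ such that, for every $s>0$, the set $T$ is covered by at most $\exp(C_0^2b^2/s^2)$ translates of
\begin{equation}\label{sud}
\{u+v:\ \|u\|_1\le C_0b,\ \|v\|_2\le s\}.
\end{equation}
This is Talagrand's minoration for Bernoulli processes \cite[Theorem~4.15]{LT}.

\begin{theorem}\label{exact}
Assume model \eqref{model} with strictly increasing links and a noise density bounded by $K$. Assume (C1)--(C5) with $m=q$, and let $2K\le L<\infty$. If $n\ge Cp$, then every maximizer $\hB$ of $S_n$ over $\cB_L$ satisfies
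\[
E\,d(\hB,B^*)^2\ge c\Big\{\frac pn+\Big(\frac p{nq}\Big)^{2/3}\Big\}.
\]
\end{theorem}
\begin{proof}
Put $\delta=\eta\rho$. We will choose $\eta\in(0,1)$ small, and then $r$ small in terms of $\eta$. Until the last step, $c$ and $C$ do not depend on $\eta$. Let $R(B)\in\mathbb Z^{nq}$ list, for each $i$, the ranks of $x_i^Tb_1,\dots,x_i^Tb_q$.

\emph{Step 1: a packing.} Let $\Gamma$ have i.i.d.\ columns with law $\nu$. Almost surely, the matrix $B=\Pi(B^*+\delta\Gamma)$ has distinct columns and satisfies $\max_j\|b_j-b_j^*\|\le C\delta$. Hence $B\in\cB_{2K}$ and $\lambda_{\max}(BB^T/q)\le1-1/(2K)$. By Lemma~\ref{ball}, it falls in a given $d$-ball of radius $c_0\delta$ with probability at most $(4/3)^q(6c_0)^{pq/2}$. This is at most $e^{-pq}$ for a small absolute $c_0$. So there is a finite nonrandom set $\mathcal N$ of at least $e^{pq}$ such matrices, pairwise at least $c_0\delta$ apart.

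Apply \eqref{rig1} to distinct $B,B'\in\mathcal N$. Each wedge has norm at most $C\min(\delta,\theta_{jk})$, so $\Av_{jk}\theta_{jk}\ge c\delta$. By \eqref{sector}, on $\Omega$ the two matrices disagree on at least $cnq^2(c\delta-\Lambda r^2)$ comparisons. Therefore
\begin{equation}\label{sep}
\|R(B)-R(B')\|_1\ge J:=cnq^2\delta .
\end{equation}

\emph{Step 2: reduction to a Bernoulli process.} Let $\zeta_{ij}=\pm1$ record on which side of a median $\epsilon_{ij}$ falls. Then $E[\sgn(\epsilon_{ij}-\epsilon_{ik})\mid\zeta]=(\zeta_{ij}-\zeta_{ik})/2$. Given $\zeta$, the noise densities are at most $2K$, so
\[
\big|E[\sgn(y_{ij}-y_{ik})\mid X,\zeta]-(\zeta_{ij}-\zeta_{ik})/2\big|\le C\min(1,|x_i^Tu_{jk}|).
\]
For $B\in\mathcal N\cup\{B^*\}$ there are almost surely no ties. Hence
\[
S_n(B)=\frac12+\frac1{2N}\sum_i\sum_{j<k}\sgn(y_{ij}-y_{ik})\sgn x_i^T(b_j-b_k),
\]
and $\sum_k\sgn x_i^T(b_j-b_k)=2R_{ij}(B)-q-1$. With $v_{jk}=b_j-b_k-u_{jk}$, we obtain
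\[
E[S_n(B)-S_n(B^*)\mid X,\zeta]\ge\frac{\langle\zeta,R(B)-R(B^*)\rangle}{2N}
-C\Av_{jk}\int_0^1P_n(s<|x^Tu_{jk}|\le|x^Tv_{jk}|)\,ds .
\]
On $\Omega$, bound the integrand by \eqref{vc} for $s\le\Lambda^3\|v_{jk}\|$, and by \eqref{tail} for larger $s$. In polar coordinates, (C3) gives
$E[|x^Tu|\one(|x^Tu|\le|x^Tv|)]\le C\|v\|^2/\|u\|$.
Since $\|v_{jk}\|\le C\delta$, the subtracted term is at most
\[
C(\delta^2+\Lambda^4r^2\delta+r^2/\Lambda^3)\le C(\eta^2+\Lambda^{-3})\rho^2 .
\]

\emph{Step 3: minoration.} Fix $X$ in $\Omega$. Apply \eqref{sud} to $T=\{R(B)-R(B^*):B\in\mathcal N\cup\{B^*\}\}$ with $s=2C_0b/\sqrt{pq}$. Two members of $\mathcal N$ fall in the same translate. So $R(B)-R(B')=u+v$, with $\|u\|_1\le Cb$ and $\|v\|_2\le Cb/\sqrt{pq}$. By \eqref{sep},
\[
J\le\|u\|_1+\sqrt{nq}\,\|v\|_2\le Cb/r .
\]
Also, $u+v$ has integer entries, so $|u+v|\le2|u|+4v^2$ in each coordinate. This gives $J\le C(b+b^2/(pq))$. Since $J\ge pq$ for small $r$, the two bounds yield
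\[
\frac bN\ge c\,\frac{rJ+\sqrt{pqJ}}{nq^2}\ge c\big(r\delta+r\sqrt{\delta/q}\big)\ge c\eta\rho^2 .
\]

\emph{Step 4: conclusion.} Since $0\in T$, symmetry gives $E\max_T\langle\zeta,t\rangle\ge b/2$. Moreover, $S_n(\hB)\ge S_n(B^*)$ always. By Jensen's inequality and Steps 2 and 3,
\[
E[S_n(\hB)-S_n(B^*)]\ge P(\Omega)\,(c\eta-C\eta^2-C\Lambda^{-3})\rho^2 .
\]
Choose $\eta$ and then $r$ so that the right side is at least $c\rho^2$. The left side is at most $EZ(\hB)$, because $M\ge0$. Lemma~\ref{fluct} now gives $\psi(D/\rho)\ge c$. Hence $E\,d(\hB,B^*)^2\ge c\rho^2-r^2/\Lambda^2$, which proves the claim for small $r$.
\end{proof}

\begin{corollary}
Under the conditions of Theorem~\ref{exact}, if $n\ge C(p+\log q)$, every maximizer of $S_n$ over $\cB_\infty$ satisfies $c\rho_q^2\le E\,d(\hB,B^*)^2\le C\rho_q^2$. In particular, its risk is $O(p/n)$ if and only if $\sqrt{n/p}=O(q)$.
\end{corollary}
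\begin{proof}
By Theorem~\ref{free}, $\hB$ agrees with a maximizer over $\cB_{\max(L_0,2K)}$ outside an event of probability $e^{-cn}$. The two risks differ by at most $4e^{-cn}$, which is negligible against $\rho_q^2\ge1/n$. Apply Theorems~\ref{upper} and~\ref{exact}.
\end{proof}

\subsection{The minimax risk}
Let $\mathcal P$ consist of the models \eqref{model2} with $x\sim N(0,I_p)$ and Gaussian noise that satisfy (C1)--(C5) with $m=q$. Here $K$ is a sufficiently large absolute constant. Let $\mathcal P_0\subset\mathcal P$ consist of the linear models $y_{ij}=x_i^Ta_j+\epsilon_{ij}$ in $\mathcal P$, with $B^*=\Pi A$.

\begin{theorem}\label{minimax}
Let $n\ge p\ge6$ and $q\ge3$. With the infima taken over all estimators based on $X$ and the numerical responses,
\[
c\rho_q^2\le\inf_{\widetilde B}\sup_{\mathcal P}E\,d(\widetilde B,B^*)^2\le C\rho_q^2,
\qquad
\inf_{\widetilde B}\sup_{\mathcal P_0}E\,d(\widetilde B,B^*)^2\ge c\,\frac pn .
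\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{upper}. For the lower bounds we use a Bayesian form of Fano's method. Put $\delta=\rho_q/2\le1$. Let $A$ have i.i.d.\ columns with law $\nu$, and set $B^*=\Pi A$. Independently, let $\Gamma$ have i.i.d.\ $N(0,I_p/p)$ columns $\gamma_j$, and put $A^0=A-\delta\Gamma$.

For a given $x$, write $\alpha_j=x^Ta_j$ and $h_j=\delta x^T\gamma_j$. Call $j$ \emph{isolated} if $|\alpha_k-\alpha_j|>4|h_j|$ for all $k\ne j$. Let $g_j=h_j$ if $j$ is isolated, and $g_j=0$ otherwise. Then $|g_j-g_k|\le|\alpha_j-\alpha_k|/2$. Generate
\[
y_{ij}=\alpha_j(x_i)-g_j(x_i)+\epsilon_{ij},\qquad\epsilon_{ij}\sim N(0,1).
\]
By linear interpolation, this is model \eqref{model2} with $U_i$ the identity and $V_i$ of slope between $\sigma(A)/2$ and $3\sigma(A)/2$. By Lemma~\ref{generic} and the discussion of (C2), it belongs to $\mathcal P$ with probability at least $3/4$.

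Let $\mathbb P$ be the joint law of $A$, $\Gamma$ and the data. Let $\mathbb Q$ be the law obtained by generating $y_{ij}=x_i^Ta_j^0+\epsilon_{ij}$ instead. The means differ only at indices that are not isolated. Given $x$, $a_j$ and $\Gamma$, each $\alpha_k$ with $k\ne j$ has density at most $\sqrt p/\|x\|$. Therefore
\begin{align*}
\mathrm{KL}(\mathbb P\|\mathbb Q)&=\frac n2\sum_jE\big[h_j^2\,\one(j\text{ is not isolated})\big]\\
&\le\frac{nq}2\min\Big\{Eh_1^2,\ 8q\,E\frac{|h_1|^3\sqrt p}{\|x\|}\Big\}
\le Cnq\min(\delta^2,q\delta^3)\le Cpq .
\end{align*}

Let $F=\{d(\widetilde B,B^*)\le c_0\delta\}$. Under $\mathbb Q$, the data are independent of $A$ given $A^0$. Replacing $\nu$ by $N(0,I_p/p)$, while keeping the restriction $\sigma(A)\le2$, costs a factor of at most $(4/3)^q$. After this replacement, $A$ given $A^0$ has the form in Lemma~\ref{ball}, with $\tau=\delta/\sqrt{1+\delta^2}\ge\delta/2$. Hence $\mathbb Q(F)\le(4/3)^q(12c_0)^{pq/2}$. For a small absolute $c_0$, the data processing inequality gives
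\[
\mathbb P(F)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(F))}\le\frac14 .
\]
So, with probability at least $1/2$, the model is in $\mathcal P$ and the error exceeds $c_0\delta$. This proves the first lower bound. For the second, repeat the argument with $g_j\equiv0$ and $\delta=r$. The divergence is then $nq\delta^2/2=pq/2$.
\end{proof}

\section{Conclusions}
For well-spread coefficient matrices, the order-based estimator has risk of order $p/n+(p/(nq))^{2/3}$. Each additional response brings $p$ new parameters, yet the relative error decreases until $q$ reaches $\sqrt{n/p}$. Beyond that point, discarding the numerical responses and allowing a separate unknown link for each instance cost only a constant factor. Below it, the slower rate is the true rate of the estimator in model \eqref{model}, and no estimator improves on it over model \eqref{model2}. We have not determined the limit law, or whether an efficient algorithm attains these rates under (C1)--(C5).

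\appendix
\section{Proof of Lemma~\ref{fluct}}\label{app}
We use two standard results.
\begin{itemize}
\item \emph{Haussler's bound} \cite{Hau}. In a class of sets of VC dimension at most $V$, a family that is $\eta$-separated in $L_1$ of a probability measure has at most $e(V+1)(2e/\eta)^V$ members, for $0<\eta\le1$.
\item \emph{Dudley's bound} \cite[Section~2.2]{VW}. If $P(|Z_s-Z_t|>u)\le2e^{-u^2/\varrho(s,t)^2}$ on a finite pseudometric space, then the $L_4$ norm of $\max_{s,t}|Z_s-Z_t|$ is at most $C\int_0^{\mathrm{diam}}\sqrt{\log(1+\mathsf N(u))}\,du$. Here $\mathsf N(u)$ is the covering number at radius $u$.
\end{itemize}
Applying Haussler's bound globally would lose a logarithm. We apply it inside a local envelope, an idea from the theory of ratio-type empirical processes \cite{GK}. Our envelope contains only most of the changed comparisons, and each comparison is weighted by its true rank gap.

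Let $w_{jk}(x)$ be $1/q$ times the absolute difference between the ranks of $x^Tb_j^*$ and $x^Tb_k^*$ among the $q$ true scores. These scores are almost surely distinct, and
\begin{equation}\label{wG}
w_{jk}(x)\le G_j(x,|x^Tu_{jk}|)\le1 .
\end{equation}
Put $\phi(t)=t(t+1/m)$, so that $\phi(\lambda t)\le\lambda^2\phi(t)$ for $\lambda\ge1$. Recall that $r^2=\Lambda^{-40}$.

\begin{lemma}[Weighted masses]\label{mass}
There are functions $\xi_j\ge0$ of $X$, with $E\xi_j\le Cr^2/\Lambda^3$, such that for all $j$, $t\ge r/\Lambda$, $\|v\|\le t$ and $1\le\lambda\le\Lambda$,
\begin{align}
\Av_kP_n\big[w_{jk}\one(|x^Tu_{jk}|\le t)\big]&\le C\phi(t)+\xi_j,\label{core}\\
\Av_kP_n\big[w_{jk}\one(\lambda t<|x^Tu_{jk}|\le2|x^Tv|)\big]&\le C\phi(t)/\lambda+\xi_j.\label{rest}
\end{align}
\end{lemma}
\begin{proof}
\emph{Population bounds.} For any event $F$, H\"older's inequality gives
$E[G_j^2\one_F]\le(E[G_j\one_F])^{2/3}(EG_j^4)^{1/3}$.
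With $EG_j(x,t)\le Ct$ and (C5), we get $EG_j(x,t)^2\le C\phi(t)$. By \eqref{wG}, this proves \eqref{core} with $P$ in place of $P_n$ and without $\xi_j$.

Next, project $x$ on a plane containing $u_{jk}$ and $v$. Where $2|x^Tv|>s$, the density is at most $Ke^{-s^2/(8Kt^2)}e^{-\|z\|^2/(2K)}$. Integrating over a strip of width $4s/\|u_{jk}\|$ and using (C4), we get
\[
E\big[G_j(x,2s)\one(2|x^Tv|>s)\big]\le Cse^{-cs^2/t^2}.
\]
Split according to $s<|x^Tu_{jk}|\le2s$, where $s=\lambda t,2\lambda t,4\lambda t,\dots$. By \eqref{wG} and H\"older's inequality, the population version of \eqref{rest} is at most
\[
\sum_sE\big[G_j(x,2s)^2\one(2|x^Tv|>s)\big]\le C\sum_s\phi(s)e^{-cs^2/t^2}\le C\phi(t)/\lambda .
\]

\emph{Transfer to the sample.} In both claims, the sets $A_k$ inside the indicators belong to $\cA$ and lie in $\{|x^Tu_{jk}|\le t+2|x^Tv|\}$. It suffices to show for such sets that
\begin{equation}\label{transfer}
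\Av_kP_n[w_{jk}\one_{A_k}]\le2\Av_kE[w_{jk}\one_{A_k}]+\phi(t)/\Lambda+\xi_j .
\end{equation}
Let $\Omega_{jk}$ be the event that \eqref{vc} holds with $\beta=\Lambda r^2$ for all sets $A\cap\{w_{jk}>s\}$, where $A\in\cA$ and $s\ge0$. The sets $\{w_{jk}>s\}$ are nested, so the shatter coefficient grows by a factor of at most $2n+1$. As in Lemma~\ref{sample}, $P(\Omega_{jk}^c)\le r^4$. On $\Omega_{jk}$, integration over $s\in[0,\tau]$ gives
\begin{equation}\label{layer}
P_n[\min(w_{jk},\tau)\one_A]\le2E[w_{jk}\one_A]+\tau\Lambda r^2 .
\end{equation}
Put $t_*=3\Lambda^6r$ and
\[
\xi_j=\frac{2r^2}{\Lambda^3}+\one(\Omega^c)+\Av_k\one(\Omega_{jk}^c)+\one(1/m<\Lambda^3r)\,\Lambda^8P_n[G_j(\cdot,t_*)^4].
\]
By (C5), the last term has mean at most $C\Lambda^{32}r^4=Cr^2/\Lambda^8$. So $E\xi_j\le Cr^2/\Lambda^3$. Since $w_{jk}\le1$, the second and third terms account for any failure of $\Omega$ or $\Omega_{jk}$.

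If $\max(t,1/m)\ge\Lambda^3r$, then $\phi(t)\ge\Lambda^2r^2$, and \eqref{layer} with $\tau=1$ gives \eqref{transfer}. Otherwise take $\tau=\Lambda^{-4}$. The terms with $w_{jk}\le\tau$ are covered by \eqref{layer}, with error $r^2/\Lambda^3$. By \eqref{tail}, the sample points with $|x^Tv|>\Lambda^3t$ contribute at most $r^2/\Lambda^3$. At any other point, $x\in A_k$ implies $|x^Tu_{jk}|\le t_*$. There, by \eqref{wG},
\[
\Av_kw_{jk}\one(w_{jk}>\tau)\one_{A_k}\le G_j(x,t_*)^2\,\one(G_j(x,t_*)>\tau)\le\Lambda^8G_j(x,t_*)^4 .
\]
This proves \eqref{transfer}.
\end{proof}

Let $\omega$ be the measure on triples $(i,j,k)$, $j\ne k$, with masses $w_{jk}(x_i)/(nq^2)$. It is symmetric in $j$ and $k$, and its total mass is at most one. Define
\begin{gather*}
F(B)=\{(i,j,k):x_i^Tb_j>x_i^Tb_k\},\qquad H(B,B')=\omega\big(F(B)\triangle F(B')\big),\\
T_\delta=\{B\in\cB_\infty:d(B,B^*)\le\delta\},\qquad r_*=r/\Lambda+(\Lambda\Av_j\xi_j)^{1/2}.
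\end{gather*}
Then $Er_*^2\le Cr^2/\Lambda^2$. Membership in $F(B)$ is a homogeneous linear inequality in $B$, so these sets have VC dimension at most $pq$.

\begin{lemma}[Local entropy]\label{entropy}
For $\delta\ge r_*$, the $H$-diameter of $T_\delta$ is at most $C\phi(\delta)$. For $0<\eta\le1$, the set $T_\delta$ is covered by at most $(2/\eta)^{Cpq}$ balls of $H$-radius $\eta\phi(\delta)$.
\end{lemma}
\begin{proof}
Note that $\Av_j\xi_j\le\phi(\delta)/\Lambda$. For $B\in T_\delta$, put $v_j=b_j-b_j^*$ and $t_j=\delta\max(1,\lceil\|v_j\|/\delta\rceil)$. Call $(t_j)$ the \emph{profile} of $B$. We have $\Av_jt_j\le2\delta$ and $\Av_j\phi(t_j)\le4\phi(\delta)$. The first bound shows that there are at most $\binom{2q}q\le4^q$ profiles.

For a profile and $1\le\lambda\le\Lambda$, let
$\mathcal C=\{(i,j,k):|x_i^Tu_{jk}|\le\lambda\max(t_j,t_k)\}$.
A triple in $F(B)\triangle F(B^*)$ satisfies $|x_i^Tu_{jk}|\le|x_i^Tv_j|+|x_i^Tv_k|$. If it is not in $\mathcal C$, then $\lambda t_l<|x_i^Tu_{jk}|\le2|x_i^Tv_l|$ for $l=j$ or $l=k$. Lemma~\ref{mass} and the symmetry of $\omega$ therefore give, for some $C_1\ge1$,
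\[
\omega(\mathcal C)\le C\lambda^2\phi(\delta),\qquad
\omega\big((F(B)\triangle F(B^*))\setminus\mathcal C\big)\le C_1\phi(\delta)/\lambda .
\]
Taking $\lambda=1$ bounds the diameter.

If $4C_1/\eta\le\Lambda$, take $\lambda=4C_1/\eta$. Two matrices with the same profile then differ outside $\mathcal C$ by mass at most $\eta\phi(\delta)/2$. Haussler's bound for the normalized restriction of $\omega$ to $\mathcal C$ covers them there to accuracy $\eta\phi(\delta)/2$, with at most $(C\lambda^2/\eta)^{pq}$ centers. Summing over profiles gives the claim. If $4C_1/\eta>\Lambda$, then $\phi(\delta)\ge\Lambda^{-42}\ge c\eta^{42}$, and Haussler's bound for $\omega$ itself suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{fluct}]
Condition on $X$, and fix $B$ and $B'$. Let $D_{ij}$ count the $k$ for which $(i,j,k)$ or $(i,k,j)$ lies in $F(B)\triangle F(B')$. Changing $y_{ij}$ changes $Z(B)-Z(B')$ by at most $2D_{ij}/N$. At most two responses have a given rank gap from $j$. So the rank gaps of these $D_{ij}$ responses sum to at least $D_{ij}^2/4$, and
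\[
\sum_{i,j}D_{ij}^2\le8nq^3H(B,B').
\]
By (C1) and the bounded differences inequality,
\[
P\big(|Z(B)-Z(B')|>u\mid X\big)\le2\exp\big(-cnq\,u^2/H(B,B')\big).
\]
The process depends on $B$ only through the finitely many sets $F(B)$, and $Z(B^*)=0$. For $\delta\ge r_*$, Dudley's bound and Lemma~\ref{entropy} give
\[
E\Big[\sup_{T_\delta}|Z|^4\Bigm|X\Big]^{1/4}\le Cr\sqrt{\phi(\delta)}\le C\rho^2\big\{\delta/\rho+(\delta/\rho)^{1/2}\big\}.
\]
The last step uses $r\le\rho$ and $r^2/m\le\rho^3$.

Let $s(B)=\max(d(B,B^*),r_*)/\rho$ and $W=\sup_{B\in\cB_\infty}|Z(B)|/(\rho^2\psi(s(B)))$. Summing over the radii $\delta=2^\ell r_*$, with $s_\ell=2^\ell r_*/\rho$, we get
\[
E[W^4\mid X]^{1/4}\le C\sum_{\ell\ge0}\frac{s_\ell+s_\ell^{1/2}}{\psi(s_\ell)}\le C\sum_{\ell\ge0}\min\big(s_\ell^{1/4},s_\ell^{-1/2}\big)\le C .
\]
Finally, $E\,s(\hB)^2\le CD^2/\rho^2$. H\"older's and Jensen's inequalities give
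\[
E|Z(\hB)|\le\rho^2(EW^4)^{1/4}\Big\{\big(Es(\hB)^2\big)^{3/4}+\big(Es(\hB)^2\big)^{1/8}\Big\}\le C\rho^2\psi(D/\rho).\qedhere
\]
\end{proof}

\end{document}
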